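# Equivalence Is Undecidable for Linear Languages with Linear Complements: Limits of Inference Based on Control Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A language is *strongly linear* if both it and its complement are linear. We observe that these are exactly the languages having a regular control set that agrees with an ordinary membership oracle on some regular set of derivations covering all strings. We then show that the histories of an arbitrary computation can be deleted from a fixed deterministic linear language so that the result is still strongly linear.

It follows that equivalence of linear languages is undecidable even when linear grammars for their complements are supplied, and that a strongly linear language can have a generating function which is not D-finite. No algorithm identifies all strongly linear languages from a size bound, representative samples and membership queries on strings. If pseudorandom functions with polynomial-size branching programs exist, these languages are not learnable in polynomial time from membership and equivalence queries either. A second construction gives a context-free language with a context-free complement which is complete for LOGCFL under logarithmic-space reductions.

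## 1. Introduction

Takada (1987) reduced the inference of a linear language to that of a regular control set for a universal grammar. His algorithm needs an oracle for bracketed strings, because a string may belong to the language although a particular derivation of it lies outside the control set. For even linear languages the difficulty disappears, since the shape of every derivation can be fixed in advance (Takada, 1988). Deterministic subclasses have also been inferred from plain strings (de la Higuera and Oncina, 2002).

To see how far the method reaches without brackets, call a regular set of derivations a *frame* if every string has a derivation in it. If the derivations in a frame that yield strings of $L$ form a regular set, an ordinary oracle for $L$ answers all questions about that set. Such a frame exists exactly when $L$ and its complement are both linear (Proposition 4.1). Can these languages be identified when the frame is unknown? Can two of them, given in different frames, even be compared?

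Ilie, Păun, Rozenberg and Salomaa (2000) call these languages *strongly linear*, and define *strongly context-free* languages similarly. The latter are the languages of self-verifying pushdown automata (Fernau, Kutrib and Wendlandt, 2021).

There are reasons to expect such classes to be tame. Equivalence is decidable for deterministic two-tape and multitape automata (Harju and Karhumäki, 1991) and for deterministic pushdown automata (Sénizergues, 2001). In a related setting, a series which is both max-plus and min-plus rational is unambiguous (Lombardy and Mairesse, 2006). Hibbard and Ullian (1966) found an inherently ambiguous strongly context-free language, but it is a bounded language and so has a rational generating function. The usual undecidability proof through universality is also unavailable: given grammars for a language and its complement, equality with any regular set is decidable.

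We prove the following results, which to our knowledge are new.

1. Given linear grammars for a language and its complement, it is undecidable whether the language equals a certain fixed deterministic linear language. In particular, equivalence of self-verifying pushdown automata is undecidable (Theorem 3.5 and Corollary 3.6).
2. Some strongly linear language has a generating function which is not algebraic, and not even D-finite (Corollary 3.6).
3. Without the frame, identification from a size bound, representative samples and membership queries is impossible (Theorem 4.3). Under a standard cryptographic assumption, so is polynomial-time learning from membership and equivalence queries (Theorem 4.4).
4. Every context-free language reduces in logarithmic space to one fixed strongly context-free language (Theorem 5.2). Thus the closure of LOGCFL under complement (Borodin, Cook, Dymond, Ruzzo and Tompa, 1989), which we use, is witnessed by a single pair of complementary grammars.

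Describing computations by two families of comparisons is classical (Hartmanis, 1967; Baker and Book, 1974). Our construction uses three. The first defines a deterministic language which tolerates a small defect. The second uses this tolerance to exhibit an error. The third is arranged so that every false history which passes it has a defect too large to be tolerated.

We do not settle whether regularity is decidable for strongly context-free languages, or whether some strongly linear language is NL-complete.

## 2. Preliminaries

We write $\lambda$ for the null string and $w^R$ for the reversal of $w$.

The *universal linear grammar* over $\Sigma$ has one variable $S$ and the productions $S\to aS$, $S\to Sa$, $S\to a$ for $a\in\Sigma$, and $S\to\lambda$. A *derivation* is a sequence $\alpha$ of productions leading from $S$ to a terminal string, and $g(\alpha)$ denotes that string. A language is linear if and only if it equals $g(C)$ for a regular set $C$ of derivations, called a *control set*. Linear grammars and nondeterministic automata for control sets can be converted into each other in polynomial time (Takada, 1987, Section 3).

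A *two-tape automaton* is a nondeterministic finite automaton with one one-way head on each of two strings $x$ and $y$. The strings $x\,¢\,y^R$ for which $(x,y)$ is accepted form a linear language (Rosenberg, 1967). To obtain a control set, write $S\to aS$ when the first head reads $a$, write $S\to Sa$ when the second head reads $a$, and finish with $S\to ¢$.

The *generating function* of $L$ is $\sum_{w\in L}z^{|w|}$. It is algebraic if $L$ is an unambiguous context-free language (Chomsky and Schützenberger, 1963). A series is *D-finite* if its coefficients satisfy a nontrivial linear recurrence with polynomial coefficients. Algebraic series are D-finite, and D-finite series form a vector space (Stanley, 1980). By the recurrence, a D-finite series with arbitrarily long runs of zero coefficients is a polynomial.

**DEFINITION.** For a finite alphabet $\Delta$, the set of *operations* is $O=\{+a,\,-a\mid a\in\Delta\}\cup\{\diamond\}$. They act on a queue $x\in\Delta^*$ by
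$$x\cdot(+a)=xa,\qquad (ax)\cdot(-a)=x,\qquad x\cdot\diamond=x,$$
and are undefined in the remaining cases. The action extends to $O^*$. We put
$$F=\{c\in O^*\mid \lambda\cdot c=\lambda\}.$$

An equation $x\cdot c=y$ is false when its left side is undefined. Every $c\in O^*$ acts as a partial *injection*. For $u=a_1\cdots a_n$ we abbreviate $(+a_1)\cdots(+a_n)$ to $(+u)$, and define $(-u)$ likewise.

**Lemma 2.1.**

For fixed $c\in O^*$, a finite control can decide whether $x\cdot c=y$ while reading $x$ and $y$ once from left to right.

*Proof.* Let $c^+$ and $c^-$ be the strings of letters appended and removed by $c$. Then $x\cdot c=y$ holds if and only if $xc^+=c^-y$ and $|d^-|\le |x|+|d^+|$ for every prefix $d$ of $c$. The first condition is a comparison with bounded delay. The second is a fixed lower bound on $|x|$. ∎

The next lemma is the standard simulation of a machine by a queue.

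**Lemma 2.2.**

Let $M$ be a deterministic one-tape Turing machine, or a deterministic two-way multihead finite automaton, with input alphabet $\Gamma$. There are an alphabet $\Delta\supseteq\Gamma$ and a regular set $R_M\subseteq O^*$ with the following properties.

1. Every string in $R_M$ begins with $(+u)\diamond$ for some $u\in\Gamma^*$.
2. If $M$ accepts $u$, exactly one string $c(u)\in R_M\cap F$ begins with $(+u)\diamond$. Otherwise none does.
3. If $M$ is a multihead automaton, $c(u)$ is computable from an accepted $u$ in logarithmic space.

*Proof.* A configuration is stored as the tape contents with the head positions marked, followed by a delimiter. After $(+u)\diamond$ the delimiter is appended, and the operations proceed in rounds. Each round removes the queue up to and including the delimiter, while appending the next configuration and a new delimiter. The first round produces the initial configuration. The round which removes an accepting configuration appends nothing and ends the string.

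A deterministic finite control can choose the appended letters from the removed ones, since it has recorded the state and the scanned symbols during the previous round. Let $R_M$ be the set of complete strings of operations which this control can produce when the removed letters are arbitrary. Membership in $F$ forces the removed letters to be the true ones, which gives 1 and 2. For a multihead automaton, each round is determined by $u$, the state and the head positions, which gives 3. ∎

## 3. Representation Theorem for Strongly Linear Languages

In this section we show how to delete the histories of a queue from a deterministic language. We begin with the observation on which both of our constructions rest.

**DEFINITION.** A *chain* for $c_1,\dots,c_m\in O^*$ consists of strings $x_0,\dots,x_m$ and $y_0,\dots,y_m$ in $\Delta^*$ such that
$$y_0=x_m=\lambda,\qquad x_{i-1}\cdot c_i=y_i\quad(1\le i\le m).$$
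An index $i$ is a *break* if $x_i\ne y_i$.

**Lemma 3.1.**

1. If a chain has no break, then $c_1\cdots c_m\in F$.
2. If $c_1\cdots c_m\in F$ and a chain has at most one break, then $x_i=y_i=\lambda\cdot c_1\cdots c_i$ for all $i$.

*Proof.* Without breaks, induction gives $x_i=\lambda\cdot c_1\cdots c_i$. Since $x_m=\lambda$, this proves 1.

For 2, put $q_i=\lambda\cdot c_1\cdots c_i$. All $q_i$ are defined, and $q_m=\lambda$. Choose $e$ so that no index other than $e$ is a break. Induction upward from $y_0=q_0$ gives $y_i=q_i$ for $i\le e$ and $x_i=q_i$ for $i<e$.

Now start from $x_m=q_m$. If $i>e$ and $x_i=q_i$, then $y_i=q_i$, so $x_{i-1}\cdot c_i=q_{i-1}\cdot c_i$. By injectivity, $x_{i-1}=q_{i-1}$. Hence $x_i=q_i$ for $i\ge e$ and $y_i=q_i$ for $i>e$. ∎

Fix $\Delta$, and let $\Sigma=O\cup\Delta\cup\{\#,¢\}$.

**DEFINITION.** A *table* is a string
$$w=\sigma_1x_1\,\sigma_2x_2\cdots\sigma_kx_k\;¢\;(\#y_1\,\#y_2\cdots\#y_k)^R,$$
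where $k\ge0$, $\sigma_i\in O$ and $x_i,y_i\in\Delta^*$. We write $\mathrm{op}(w)=\sigma_1\cdots\sigma_k$. The table is *valid* if $\mathrm{op}(w)\in F$ and $x_i=y_i=\lambda\cdot\sigma_1\cdots\sigma_i$ for $1\le i\le k$. The set of valid tables is denoted by $V$.

Thus each string of $F$ determines exactly one valid table. For integers $i$ outside $\{1,\dots,k\}$ we set $\sigma_i=\diamond$ and $x_i=y_i=\lambda$. For every integer $i$ and every $d\ge0$, consider the test
$$T_d(i):\qquad x_i\cdot\sigma_{i+1}\cdots\sigma_{i+d}=y_{i+d}.$$
In particular, $T_0(i)$ says that $x_i=y_i$.

**DEFINITION.** We define four sets of tables.

- $A$: the test $T_0(i)$ holds for all $i$.
- $D$: for some integer $j$, the test $T_0(i)$ holds for all $i\notin\{j,j+1\}$.
- $E$: for some integer $j$, the test $T_0(i)$ holds for all $i\notin\{j,j+1\}$, and $T_1(j)$ fails.
- $B$: the test $T_3(i)$ holds for all $i$.

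**Lemma 3.2.**

We have $V\subseteq A\subseteq D$, and
$$A-V\subseteq E\subseteq D-V,\qquad B\cap D=V.$$

*Proof.* A valid table passes every test. This gives $V\subseteq A\cap B$ and $E\cap V=\emptyset$. The inclusions $A\subseteq D$ and $E\subseteq D$ hold by definition.

Suppose $w\in A-E$. Then all tests $T_0$ and $T_1$ hold, so $x_{i+1}=y_{i+1}=x_i\cdot\sigma_{i+1}$ for all $i$. Since $x_0=x_{k+1}=\lambda$, the table is valid. Hence $A-V\subseteq E$.

Finally, let $w\in B\cap D$, with $j$ as in the definition of $D$. For each residue class modulo 3, list its members in order, from one that is at most $0$ to one that exceeds $k$. By the tests $T_3$, the corresponding $x_i$ and $y_i$ form a chain. The concatenation of its operations is $\mathrm{op}(w)$, padded at both ends with $\diamond$.

The chain of the class of $j+2$ has no break, so $\mathrm{op}(w)\in F$ by Lemma 3.1(1). Each of the three chains has at most one break. By Lemma 3.1(2), $w$ is valid. ∎

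**Example.**

For the operations $(+a)(+a)(-a)(-a)$, the valid table has
$$(x_1,\dots,x_4)=(y_1,\dots,y_4)=(a,\,aa,\,a,\,\lambda).$$
Changing $x_2$ alone gives a table in $D-A$. Changing $x_2$ and $y_2$ in the same way gives a table in $A-V$, whose error is exhibited by $T_1(1)$. Putting $x_1=aa$ and $y_4=a$ preserves every test $T_3$. In this last table $T_0$ fails at both 1 and 4, so it lies outside $D$.

**Lemma 3.3.**

Each of the languages $A$, $D-A$, $\Sigma^*-D$, $E$ and $B$ has a regular control set in which letters of $O$ are generated only by productions $S\to aS$. Moreover, $D$ is accepted by a deterministic one-turn pushdown automaton.

*Proof.* The strings not of the form $x\,¢\,y^R$, with $x\in(O\Delta^*)^*$ and $y\in(\#\Delta^*)^*$, form a regular subset of $\Sigma^*-D$. We generate them from left to right. For the other strings it suffices to describe two-tape automata reading $x$ and $y$.

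For $A$, $D-A$ and $\Sigma^*-D$, the heads compare $x_i$ with $y_i$ for $i=1,2,\dots$ in turn, and find whether the numbers of blocks agree. The finite control records whether a comparison has failed, and whether another fails two or more places after the first failure. This determines membership in all three languages.

For $E$, note that $T_1(j)$ can fail only if $0\le j\le k$. The automaton verifies $x_i=y_i$ until it guesses that it has reached $j$. It then skips $y_j$, guesses $\sigma_{j+1}$, and reads $x_j$ against $y_{j+1}$ to verify that $T_1(j)$ fails (Lemma 2.1). It confirms its guess, skips $x_{j+1}$, and verifies the remaining equalities. For $j=0$ or $j=k$, absent blocks are treated as empty.

For $B$, the second head runs three blocks ahead. The finite control keeps a guess of the next three operations and confirms each when the first head reaches it. It first checks $y_1,y_2,y_3$ against the empty blocks $x_{-2},x_{-1},x_0$. It then checks $x_i$ against $y_{i+3}$ for $i=1,\dots,k$, using $\diamond$ and empty blocks beyond the end. All other tests $T_3$ hold trivially.

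In the last two automata the heads stay a bounded number of blocks apart, so equality of the numbers of blocks can also be checked.

A deterministic pushdown automaton for $D$ stores $x$ and then makes the comparisons $T_0(i)$ in the order $i=k,\dots,1$. ∎

For a regular set $R\subseteq O^*$, put
$$V_R=\{w\in V\mid \mathrm{op}(w)\in R\},\qquad L_R=D-V_R.$$

**Theorem 3.4.**

For every regular set $R\subseteq O^*$, the language $L_R$ is strongly linear. From a deterministic automaton for $R$ with $r$ states one can construct regular control sets $C_1$ and $C_0$ with
$$g(C_1)=L_R,\qquad g(C_0)=\Sigma^*-L_R,$$
such that $C_1$, $C_0$ and $C_1\cup C_0$ have deterministic automata with $O(r)$ states. The constant depends only on $\Delta$.

*Proof.* By Lemma 3.2, $D-V=(D-A)\cup E$. Since $V\subseteq A\subseteq D$,
$$L_R=(D-A)\ \cup\ E\ \cup\ \{w\in A\mid \mathrm{op}(w)\notin R\}.$$
Since $B\cap D=V$,
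$$\Sigma^*-L_R=(\Sigma^*-D)\ \cup\ \{w\in B\mid \mathrm{op}(w)\in R\}.$$

Take deterministic automata for the five control sets of Lemma 3.3. They do not depend on $R$. In their derivations, the operations appear in the same order as in the derived string. The required automata therefore run these five in parallel with the automaton for $R$. ∎

**Theorem 3.5.**

Let $M$ be a deterministic Turing machine. There are an alphabet $\Sigma$ and a strongly linear, deterministic context-free language $D\subseteq\Sigma^*$ with the following property. From an input $u$ of $M$ one can compute linear grammars for a language $L$ and for $\Sigma^*-L$ such that:

1. if $M$ does not accept $u$, then $L=D$;
2. if $M$ accepts $u$, then the generating function of $L$ is not D-finite.

*Proof.* We may assume that $M$ has one tape. Take $R_M$ from Lemma 2.2, and enlarge $\Delta$ by a letter $e$ which $R_M$ does not use. The language $D=L_\emptyset$ is strongly linear by Theorem 3.4 and deterministic by Lemma 3.3. Let $L=L_R$, where
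$$R=\bigl(R_M\cap(+u)\diamond O^*\bigr)\,(+e)^*(-e)^*.$$

If $c$ does not use $e$, then $c(+e)^n(-e)^m\in F$ if and only if $c\in F$ and $n=m$. So if $M$ does not accept $u$, then $V_R$ is empty and $L=D$.

If $M$ accepts $u$, then $R\cap F=\{c(u)(+e)^n(-e)^n\mid n\ge0\}$. Let $\ell$ be the length of the valid table of $c(u)$. The last $2n$ operations pass through queues of total length $n^2$. Hence $V_R$ has the generating function
$$\sum_{n\ge0}z^{\ell+4n+2n^2}.$$
This series has arbitrarily long gaps and is not a polynomial, so it is not D-finite. It is the difference of the generating functions of $D$ and $L$. That of $D$ is algebraic, because $D$ is deterministic. Therefore that of $L$ is not D-finite. ∎

The use of gaps to prove inherent ambiguity, as in the next statement, follows Flajolet (1987).

**Corollary 3.6.**

There is a strongly linear language whose generating function is not D-finite. Both it and its complement are inherently ambiguous context-free languages.

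Over a suitable fixed alphabet, each of the following is undecidable for a language $L$ given by linear grammars for $L$ and its complement:

1. whether $L$ equals the fixed language $D$;
2. whether $L$ is deterministic context-free;
3. whether $L$ has an unambiguous context-free grammar;
4. whether the generating function of $L$ is algebraic.

*Proof.* Apply Theorem 3.5 to a machine whose set of accepted inputs is not recursive. All four properties hold in case 1 of the theorem, and all fail in case 2. The generating functions of $L$ and its complement sum to a rational function, so in case 2 neither is D-finite. ∎

The grammars produced by the reduction are always complementary. The undecidability therefore does not come from having to check that condition.

## 4. Inference of Strongly Linear Languages

In this section we show that the frame is enough for efficient inference, and that it cannot be dispensed with.

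### 4.1 Frames and the membership oracle

**DEFINITION.** A *frame* is a regular set $U$ of derivations with $g(U)=\Sigma^*$. A language $L$ is *consistent with* $U$ if the set
$$C=\{\alpha\in U\mid g(\alpha)\in L\}$$
is regular. The *size* of $L$ is the least $n$ such that, for some frame $U$, both $U$ and $C$ have deterministic automata with at most $n$ states.

This is the consistency condition of Takada (1987, Section 4.1), taken relative to $U$. The even linear languages arise from the frame in which left and right productions alternate.

**Proposition 4.1.**

A language is consistent with some frame if and only if it is strongly linear.

*Proof.* If $L$ is consistent with $U$, then $L=g(C)$ and $\Sigma^*-L=g(U-C)$. Conversely, let $C_1$ and $C_0$ be regular control sets for $L$ and its complement. Then $U=C_1\cup C_0$ is a frame, and $C=C_1$. ∎

The next proposition is Takada's reduction, stated for an arbitrary frame. An *equivalence query* proposes a hypothesis and receives either confirmation or a string on which the hypothesis is wrong.

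**Proposition 4.2.**

Given a deterministic automaton for a frame $U$, every language $L$ consistent with $U$ can be identified from membership and equivalence queries on strings. The time is polynomial in the sizes of the automata for $U$ and $C$ and the length of the longest counterexample.

*Proof.* Run the polynomial-time algorithm of Angluin (1987) for regular sets, with target $C$. We have $\alpha\in C$ if and only if $\alpha\in U$ and $g(\alpha)\in L$, so membership questions can be answered.

When the algorithm conjectures a regular set $H$, propose a grammar for $g(H\cap U)$. If the counterexample $w$ lies in $L$, any derivation of $w$ in $U$ belongs to $C-H$. Otherwise, any derivation of $w$ in $H\cap U$ belongs to $H-C$. In both cases such a derivation exists, has length at most $|w|+1$, and is found by parsing. ∎

### 4.2 Inference when the frame is unknown

We first give the learner a bound on the size of the grammars, and samples of derivations for both the language and its complement. Only the oracle lacks structure.

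**DEFINITION.** A *representative input* for $L$ is a triple $(n,W_1,W_0)$, where $W_1$ and $W_0$ are finite sets of derivations, for which there exist nondeterministic automata $M_1$ and $M_0$ with at most $n$ states such that:

1. $M_1$ and $M_0$ accept control sets for $L$ and $\Sigma^*-L$, respectively;
2. for $b=0,1$, the automaton $M_b$ accepts every member of $W_b$, and each of its transitions occurs in an accepting run on some member of $W_b$.

With an oracle for the control set accepted by $M_1$, the bound $n$ alone would permit identification by exhaustive testing.

**Theorem 4.3.**

Over a suitable fixed alphabet, no algorithm identifies every strongly linear language $L$ from a representative input for $L$ and a membership oracle for $L$, whatever its running time.

*Proof.* Suppose that such an algorithm exists. Let $M$ be a machine whose set of accepted inputs is not recursive. Given $u$, construct $L=L_R$ as in Theorem 3.5. We shall decide whether $V_R$ is empty, and hence whether $M$ accepts $u$. Note that membership in $V_R$ and in $L$ is decidable.

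Construct automata $M_1,M_0$ for control sets of $L$ and its complement, and $M_1',M_0'$ for those of $D$ and its complement. Remove useless transitions. For $b=0,1$, choose a finite set $W_b$ which contains, for each transition of $M_b$ or $M_b'$, a derivation accepted through that transition.

If $g(W_1\cup W_0)$ meets $V_R$, we are done. Otherwise $L$ and $D$ agree on these strings. Adjoin to both $M_b$ and $M_b'$ a separate accepting path for each member of $W_b$. This changes none of the four generated languages. If $n$ bounds the resulting numbers of states, then $(n,W_1,W_0)$ is a representative input both for $L$ and for $D$.

Run the algorithm on this input, answering its queries according to $L$. It halts. If some query belongs to $V_R$, then $V_R$ is not empty. If none does, the same run is a run with an oracle for $D$. Its output then describes both $L$ and $D$, so $V_R$ is empty. ∎

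With equivalence queries, identification by enumeration is possible, and the question becomes one of time. We use the usual definition: at every stage, the time spent is polynomial in the size of the target and the length of the longest counterexample so far. Hypotheses may be written in any form for which membership is decidable in polynomial time.

**Assumption (PRF).** There is a family of functions $\varphi_\kappa:\{0,1\}^n\to\{0,1\}$, each computed by a branching program of size polynomial in $n$, such that no probabilistic polynomial-time oracle algorithm distinguishes $\varphi_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage.

This follows from the hardness of factoring Blum integers, under which Naor and Reingold (2004) construct pseudorandom functions in $\mathrm{TC}^0$.

Hardness of learning for nondeterministic automata and general context-free grammars is due to Angluin and Kharitonov (1995). The new feature below is that the complement of the target also has a small linear grammar. The device of repeating the input comes from Pitt and Warmuth (1990).

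**Theorem 4.4.**

Under Assumption (PRF), strongly linear languages over a suitable fixed alphabet are not learnable in polynomial time from membership and equivalence queries.

*Proof.* We may take the branching programs to be layered, with exactly $t=t(n)$ layers for a fixed polynomial $t$. Let $\Delta=\{0,1\}$, and let $\rho$ be the homomorphism with $\rho(a)=(-a)(+a)$. Consider the strings
$$(+u_0)\,\rho(u_1)\cdots\rho(u_t)\,(-u_{t+1}),\qquad u_0,\dots,u_{t+1}\in\{0,1\}^n.$$
Such a string lies in $F$ exactly when all $u_j$ are equal to one string $u$. In that case let $\tau(u)$ be its valid table. The map $\tau$ does not depend on the key, and it can be computed and inverted in polynomial time.

Let $R$ consist of the displayed strings on which the program for $\varphi_\kappa$ outputs 1 when layer $j$ takes its input bit from $u_j$. This set has a deterministic automaton of polynomial size. By Theorem 3.4, the language
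$$L_R=D-\{\tau(u)\mid\varphi_\kappa(u)=1\}$$
has size polynomial in $n$.

Suppose that a polynomial-time learner exists. Given an oracle $\varphi$, simulate the learner with target $D-\{\tau(u)\mid\varphi(u)=1\}$. A membership query needs at most one call to $\varphi$. For each hypothesis, including a final one, draw $n$ independent random strings $u$ and compare the hypothesis with the target on the tables $\tau(u)$. If they disagree somewhere, return that table as a counterexample. If they agree on all $n$ tables, accept. Reject if the learner stops, or exceeds its polynomial time bound, before this happens.

If $\varphi=\varphi_\kappa$, every answer is legitimate. The learner therefore reaches a correct hypothesis unless we have already accepted, and we accept in either case.

If $\varphi$ is random, then except with exponentially small probability, each test string differs from all earlier arguments of $\varphi$. A hypothesis passes $n$ such fresh tests with probability $2^{-n}$. There are polynomially many hypotheses, so we accept with negligible probability. This contradicts the assumption. ∎

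## 5. Representation Theorem for Strongly Context-Free Languages

In Theorem 3.4 a finite automaton decides which valid tables are deleted. In this section two nondeterministic pushdown automata make the decision. They need to be complementary only on a prescribed set of inputs.

**Theorem 5.1.**

Let $P,Q\subseteq\Gamma^*$ be context-free, and let $N\subseteq\Gamma^*$ be decidable in deterministic logarithmic space. Suppose that each $u\in N$ belongs to exactly one of $P$ and $Q$. Then there are a strongly context-free language $L$ and a map $\tau$, computable on $N$ in logarithmic space, such that
$$u\in P\iff\tau(u)\in L\qquad(u\in N).$$

*Proof.* The set $N$ is accepted by a deterministic two-way multihead automaton $M$ (Hartmanis, 1972). Let $R=R_M$ be given by Lemma 2.2. For $c\in R$, let $\mathrm{in}(c)$ be the string $u$ such that $c$ begins with $(+u)\diamond$.

*Split tables.* A split table is a string
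$$w=H_0\sigma_1H_1\cdots\sigma_kH_k\;¢\;(K_0\sigma_1'K_1\cdots\sigma_l'K_l)^R,$$
where
$$H_i=y_i^1\,\#\,(x_i^1)^R,\qquad K_i=y_i^2\,\#\,(y_i^3)^R\,\#\,x_i^3\,\#\,(x_i^2)^R.$$
Here $\sigma_i,\sigma_i'\in O$ and $x_i^t,y_i^t\in\Delta^*$, and we require
$$y_0^1=y_0^2=y_0^3=x_k^1=x_l^2=x_l^3=\lambda.$$
The split tables form a regular set. We call $t\in\{1,2,3\}$ the *track*, and put $\mathrm{op}(w)=\sigma_1\cdots\sigma_k$. The table is *matched* if $\sigma_1\cdots\sigma_k=\sigma_1'\cdots\sigma_l'$.

The *copy test* $(t,i)$ is $x_i^t=y_i^t$. The *step test* $(t,i)$ is $x_{i-1}^t\cdot\sigma_i=y_i^t$, with $\sigma_i'$ in place of $\sigma_i$ on tracks 2 and 3. Define the following sets.

- $V'$ consists of the matched tables with $\mathrm{op}(w)\in F$ and $x_i^t=y_i^t=\lambda\cdot\sigma_1\cdots\sigma_i$ for all $t$ and $i$.
- $A'$ consists of the matched tables passing all copy tests.
- $D'$ consists of the matched tables in which at most two copy tests fail, and at most one on each track.
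- $B'$ consists of the tables, matched or not, passing all step tests.
- $E'$ consists of the matched tables which, for some $i$, show one of the errors below and pass every copy test except possibly the two listed beside it.

| Error | Exempt copy tests |
|---|---|
| $x_i^2\ne x_i^3$ | $(2,i)$ and $(3,i)$ |
| $x_i^1\ne x_i^2$ | $(1,i)$ and $(2,i)$ |
| $x_{i-1}^1\cdot\sigma_i=x_i^2$ is false | $(1,i-1)$ and $(2,i)$ |

*Relations between these sets.* Clearly $V'\subseteq A'\subseteq D'$, $V'\subseteq B'$ and $E'\subseteq D'-V'$.

In a table of $A'-E'$, the six blocks with index $i$ have a common value $q_i$. These values satisfy $q_{i-1}\cdot\sigma_i=q_i$ and $q_0=q_k=\lambda$. Hence $A'-V'\subseteq E'$.

In a table of $B'\cap D'$, the three tracks are chains for the same operations. One has no break, and each has at most one. By Lemma 3.1 the table lies in $V'$. Thus
$$D'-V'=(D'-A')\cup E',\qquad B'\cap D'=V'.\tag{1}$$

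*The language.* Put
$$L=D'-\{w\in V'\mid \mathrm{op}(w)\in R,\ \mathrm{in}(\mathrm{op}(w))\in Q\}.$$
Let $B_Q$ be the set of $w\in B'$ with $\mathrm{op}(w)\in R$ and $\mathrm{in}(\mathrm{op}(w))\in Q$. By (1), the complement of $L$ is
$$(\Sigma^*-D')\cup B_Q.\tag{2}$$

Let $A_P$ be the set of matched tables such that, for some $n$, the operation $\sigma_{n+1}$ is the first $\diamond$, the block $y_n^1$ belongs to $P$, and all copy tests other than $(1,n)$ hold. Then $A_P\subseteq D'$.

Suppose $w\in V'$ and $\mathrm{op}(w)\in R$. Then $y_n^1=\mathrm{in}(\mathrm{op}(w))$, and this string lies in $N$ by Lemma 2.2. So $w\in A_P$ if and only if this string is not in $Q$, that is, if and only if $w\in L$. Together with (1), this gives
$$L=(D'-A')\ \cup\ E'\ \cup\ \{w\in A'\mid\mathrm{op}(w)\notin R\}\ \cup\ A_P.\tag{3}$$

*The sets in (2) and (3) are context-free.* A deterministic pushdown automaton pushes the operations of the left half and pops them against those of the right half. Between two operations it uses the top of its stack for the copy tests, and then clears what it has pushed for them. This is possible because the tests are nested within $H_i$ and within
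$$K_i^R=x_i^2\,\#\,(x_i^3)^R\,\#\,y_i^3\,\#\,(y_i^2)^R.$$
Counting failures on each track up to two, it decides membership in $A'$ and $D'$. This handles $\Sigma^*-D'$, $D'-A'$ and the third set in (3).

For $A_P$, the automaton guesses $n$ and replaces the copy test $(1,n)$ by a simulation, on top of its stack, of an automaton for $P$ on $y_n^1$.

For $E'$, it guesses the error and omits the two exempt tests.

- The first error concerns the first two blocks of $K_i^R$, which it compares directly.
- For the second error it leaves $(x_i^1)^R$, between markers, on the stack below $\sigma_{i+1},\dots,\sigma_k$. This block is on top again when $K_i^R$ begins, and is compared with $x_i^2$. The copy test $(3,i)$ follows.
- For the third error it leaves $(x_{i-1}^1)^R$ below $\sigma_i$. When $K_i^R$ begins, it pops $\sigma_i$ into its finite control and applies Lemma 2.1 to $x_{i-1}^1$ and $x_i^2$. It then makes the copy test $(3,i)$ and checks that $\sigma_i'=\sigma_i$.

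For $B_Q$, the two halves are independent. The left halves are obtained from the context-free language $\{c\in R\mid\mathrm{in}(c)\in Q\}$ by the context-free substitution
$$\sigma\mapsto\{x^R\,\sigma\,y\,\#\mid x\cdot\sigma=y\},$$
with one $\#$ prefixed. The right halves are the reversals of the strings in $\#\#J^*\#$, where
$$J=\{x'\,\#\,x^R\,\sigma\,y\,\#\,(y')^R\,\#\ \mid\ \sigma\in O,\ x\cdot\sigma=y,\ x'\cdot\sigma=y'\}$$
is linear. Hence $B_Q$ is context-free, and $L$ is strongly context-free.

*The reduction.* For $u\in N$, let $\tau(u)$ be the member of $V'$ whose operations are $c(u)$. Then $\tau(u)\in L$ if and only if $u\notin Q$, that is, $u\in P$. The string $c(u)$ is computable in logarithmic space. So is each block of the table: it consists of the letters appended so far, with as many initial letters deleted as there have been removals. ∎

LOGCFL is the class of languages reducible in logarithmic space to a context-free language.

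**Theorem 5.2.**

There is a context-free language whose complement is context-free and which is complete for LOGCFL under logarithmic-space many-one reductions.

*Proof.* Let $L_0\subseteq\Gamma_0^*$ be the hardest context-free language of Greibach (1973), which is complete for LOGCFL. This class is closed under complement (Borodin et al., 1989). So there is a map $f$, computable in logarithmic space, such that $v\notin L_0$ if and only if $f(v)\in L_0$. With a new letter $\natural$, put
$$N=\{v\,\natural\,f(v)\mid v\in\Gamma_0^*\},\qquad P=L_0\,\natural\,\Gamma_0^*,\qquad Q=\Gamma_0^*\,\natural\,L_0.$$
These sets satisfy the hypotheses of Theorem 5.1. The map $v\mapsto\tau(v\,\natural\,f(v))$ reduces $L_0$ to the resulting strongly context-free language. ∎
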